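\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\Pn}{\mathbb{P}_{n}}
\newcommand{\F}{\mathcal{F}_{\pi}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Limit Theorems for\\ Sequential Empirical Measure Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of El-Dakkak's functional central limit theorems and uniform laws of large numbers for sequential empirical measure processes indexed by products of Vapnik-\v{C}ervonenkis classes. All of them follow from one self-normalized inequality, which is proved in full. In particular, asymptotic equicontinuity is obtained without the usual uniform law for empirical distances.
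\end{abstract}

\section{Introduction}

\noindent Let $X_{1},X_{2},\ldots$ be independent random variables with common law $\nu$ on a measurable space $(U,\mathcal{U})$. Write $\lambda$ for Lebesgue measure on $[0,1]$, and put
\begin{equation*}
\Pn\triangleq\frac{1}{n}\sum_{i=1}^{n}\delta_{(i/n,X_{i})},\qquad
\lambda_{n}\triangleq\frac{1}{n}\sum_{i=1}^{n}\delta_{i/n},\qquad
\mu_{n}\triangleq\lambda_{n}\otimes\nu,\qquad
Z_{n}\triangleq\sqrt{n}\,(\Pn-\mu_{n}).
\end{equation*}
The \textit{sequential empirical measure} $\Pn$ has mean $\mu_{n}$. We study it on a class of products
\begin{equation*}
\F\triangleq\{(s,x)\mapsto h(s)g(x):h\in\mathcal{H},\ g\in\mathcal{G}\},
\end{equation*}
where $\mathcal{H}$ and $\mathcal{G}$ are classes of measurable real functions on $[0,1]$ and on $U$.

\bigskip

\noindent The weights $h=\ind_{[0,t]}$ lead to the Kiefer-M\"{u}ller process; see van der Vaart and Wellner [1996], Section 2.12. El-Dakkak [2008] allowed a Vapnik-\v{C}ervonenkis (V.C.) class of weights. His two functional central limit theorems rest on a limit theorem and a maximal inequality of Ziegler [1997]. His laws of large numbers rest on a theorem of Gaenssler, Rost and Ziegler [1998] and on a separate counting argument.

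The shortest earlier route to these central limit theorems that we know is to bound the entropy of $\F$ and quote a general theorem on triangular arrays, such as Theorem 10.6 of Pollard [1990] or Theorem 2.11.1 of van der Vaart and Wellner [1996]. Such theorems are proved in two stages. First, symmetrization and chaining bound the oscillation of the process by an entropy integral that runs up to a random radius. Second, a uniform law of large numbers for an auxiliary class of truncated squares shows that this radius is small. The economical treatment of the i.i.d.\ case in Pollard [1989] also has these two stages.

\bigskip

\noindent Our aim is a proof in which the second stage disappears. We show that, simultaneously for all positive parts $\varphi$ of differences of elements of $\F\cup\{0\}$,
\begin{equation}
Z_{n}(\varphi)^{4}\leq L_{n}\cdot(\Pn+\mu_{n})(\varphi^{2}),\qquad\text{where }\sup_{n}E(L_{n})<+\infty. \label{idea}
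\end{equation}
Since $\varphi\geq0$, its square is at most a multiple of $\varphi$ plus a tail of the squared envelope. Since $\Pn(\varphi)=\mu_{n}(\varphi)+Z_{n}(\varphi)/\sqrt{n}$, (\ref{idea}) then becomes a numerical inequality with $Z_{n}(\varphi)$ on both sides, and equicontinuity can be read from it. The fourth power also gives the almost sure law, because $\sum n^{-2}<+\infty$. The whole argument has one symmetrization and one moment estimate over nets. It uses no entropy integral, no class of squares and no earlier limit theorem for empirical processes.

The closest antecedent of (\ref{idea}) is Corollary 3 of Panchenko [2003], an i.i.d.\ tail bound normalized, function by function, by true and empirical variances. From that paper we take the idea of proving the normalized bound for a double sample and then averaging over the second sample. Portier [2026] uses a related symmetrization, and the customary inversion of a relative deviation bound, to obtain inequalities for V.C.\ classes that carry a logarithm of $n$. The passage from squares to first powers appears in Pollard [1989], and Lemma \ref{holder} below is a form of Kolmogorov's continuity estimate. Our contribution is the form (\ref{idea}) and the direct deduction of the limit theorems from it. We claim no novelty for the limit theorems themselves.

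\bigskip

\noindent The hypotheses are those of El-Dakkak [2008]:

\begin{enumerate}
\item[(H1)] the elements of $\mathcal{H}$ are uniformly bounded, are continuous $\lambda$-almost everywhere, and form a V.C.\ graph class;

\item[(H2)] $\mathcal{G}$ is a V.C.\ graph class with a finite measurable envelope $G$, and $\nu(G)<+\infty$;

\item[(H3)] (H2) holds and $\nu(G^{2})<+\infty$.
\end{enumerate}

\noindent We rescale so that $|h|\leq1$ for $h\in\mathcal{H}$, and we regard $G$ also as a function on $[0,1]\times U$. We keep that paper's standing assumption that the classes are permissible (Pollard [1984], Appendix C). The suprema that we integrate are then measurable for the completed probability measures, and Fubini's theorem applies to them.

Sections \ref{ulln} and \ref{fclt} state the laws of large numbers and the central limit theorem. Section \ref{proofs} contains the proofs.

\section{Uniform laws of large numbers\label{ulln}}

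\begin{theorem}
\label{lln}Under (H1) and (H2),
\begin{equation*}
D_{n}\triangleq\sup_{f\in\F}|\Pn(f)-\mu_{n}(f)|\rightarrow0
\end{equation*}
almost surely and in $L_{1}$. If $G$ is bounded, convergence also holds in $L_{p}$ for $1\leq p<+\infty$. If $\sup_{h\in\mathcal{H}}|\lambda_{n}(h)-\lambda(h)|\rightarrow0$, these conclusions remain true with $\lambda\otimes\nu$ in place of $\mu_{n}$.
\end{theorem}

\noindent This contains Corollary 2 of El-Dakkak [2008]. A Borel set $B\subset[0,1]$ is \textit{regular} when $\lambda(B)>0=\lambda(\partial B)$. The indicators of a V.C.\ class of regular sets satisfy (H1), so Theorem 5 of that paper is the following special case.

\begin{corollary}
\label{sets}Let $\mathcal{B}_{\#}$ be a V.C.\ class of regular Borel sets and let $\mathcal{W}\subset\mathcal{U}$ be a V.C.\ class. Then, almost surely,
\begin{equation*}
\sup_{B\in\mathcal{B}_{\#}}\sup_{W\in\mathcal{W}}|\Pn(B\times W)-\lambda_{n}(B)\nu(W)|\rightarrow0.
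\end{equation*}
If $\lambda_{n}\rightarrow\lambda$ uniformly on $\mathcal{B}_{\#}$, one may replace $\lambda_{n}(B)$ by $\lambda(B)$.
\end{corollary}

\noindent For this corollary alone, the classical counting argument of Vapnik and \v{C}ervonenkis is already short; the gain here is that no separate argument is needed. El-Dakkak asks whether the V.C.\ assumption on $\mathcal{B}_{\#}$ can be dropped. It cannot.

\begin{example}
Let $\mathcal{B}_{\#}$ consist of the finite unions of nondegenerate intervals, and let $\mathcal{W}=\{W\}$ with $0<\nu(W)<1$. Some $B\in\mathcal{B}_{\#}$ contains exactly those points $i/n$ for which $X_{i}\in W$. For this $B$,
\begin{equation*}
\Pn(B\times W)-\lambda_{n}(B)\nu(W)=\frac{1-\nu(W)}{n}\sum_{i=1}^{n}\ind_{W}(X_{i}),
\end{equation*}
which tends almost surely to $\nu(W)(1-\nu(W))>0$.
\end{example}

\section{Functional central limit theorems\label{fclt}}

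Fix a factorization $f=hg$ of each $f\in\F$; any choice will do. Write $\Vert\cdot\Vert_{Q}$ for the $L_{2}(Q)$ seminorm, and set
\begin{equation*}
d(f_{1},f_{2})\triangleq\Vert h_{1}-h_{2}\Vert_{\lambda}+\Vert g_{1}-g_{2}\Vert_{\nu}.
\end{equation*}
Let $Z$ be the centered Gaussian process on $\F$ with
\begin{equation}
Cov(Z(f_{1}),Z(f_{2}))=\lambda(h_{1}h_{2})\left[\nu(g_{1}g_{2})-\nu(g_{1})\nu(g_{2})\right]. \label{cov}
\end{equation}
Weak convergence is understood in the sense of Hoffmann-J\o rgensen, and $P^{\ast}$ denotes outer probability. The main result is the following.

\begin{theorem}
\label{clt}Assume (H1), (H3) and
\begin{equation}
\Delta_{n}\triangleq\sup_{h_{1},h_{2}\in\mathcal{H}}\left\vert\lambda_{n}\left((h_{1}-h_{2})^{2}\right)-\lambda\left((h_{1}-h_{2})^{2}\right)\right\vert\rightarrow0. \label{osc}
\end{equation}
Then $(\F,d)$ is totally bounded, $Z$ has a tight version with bounded and uniformly $d$-continuous paths, and $Z_{n}$ converges weakly to this version in $\ell^{\infty}(\F)$.
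\end{theorem}

\noindent Theorem 10 of El-Dakkak [2008] assumes in addition that $\F$ is itself a V.C.\ graph class, and his Theorem 11 assumes instead that $G$ is constant. Both are therefore contained in Theorem \ref{clt}. Their common hypothesis (\ref{osc}) cannot be omitted.

\begin{example}
For prime $p$, let $h_{p}$ be the indicator of $\{1/p,\ldots,(p-1)/p\}$. These sets are finite and pairwise disjoint, so $\mathcal{H}=\{0\}\cup\{h_{p}:p\text{ prime}\}$ satisfies (H1). Let $\mathcal{G}=\{g\}$, with $g$ bounded and of positive variance. The covariance (\ref{cov}) vanishes identically, whereas $Z_{p}(h_{p}g)$ has a nondegenerate normal limit.
\end{example}

\section{Proofs\label{proofs}}

\subsection{Ancillary lemmas}

A \textit{$u$-net} of a set is a subset that comes within distance at most $u$ of each of its points. Besides the classical limit theorems for real random variables, we use three textbook facts.

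\begin{enumerate}
\item[(A)] \textit{Covering bound.} Let $\mathcal{K}$ be a V.C.\ graph class with finite measurable envelope $K$. There is $V>0$ such that, for every finite measure $Q$ with $\Vert K\Vert_{Q}<+\infty$ and every integer $k\geq1$, the class $\mathcal{K}$ has a $2^{-k}\Vert K\Vert_{Q}$-net in $L_{2}(Q)$ with at most $2^{Vk}$ elements. (This is Theorem 2.6.7 of van der Vaart and Wellner [1996], after normalizing $Q$ and absorbing constants into $V$.)

\item[(B)] \textit{Khintchine's inequality.} Let $\varepsilon$ be uniform on $\{-1,1\}^{n}$ and let $p\geq1$. Then $E|\langle\varepsilon,t\rangle|^{p}\leq c_{p}|t|^{p}$ for $t\in\mathbb{R}^{n}$, where $|t|$ is the Euclidean norm and $c_{p}$ depends only on $p$.

\item[(C)] \textit{Criterion for weak convergence.} Let $Z_{n}$ be processes with bounded paths on a totally bounded pseudometric space $(\mathcal{F},d)$, whose finite dimensional laws converge to those of a process $Z$. Suppose that, for every $\eta>0$,
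\begin{equation}
\lim_{\alpha\downarrow0}\limsup_{n\rightarrow+\infty}P^{\ast}\Big(\sup_{d(f_{1},f_{2})\leq\alpha}|Z_{n}(f_{1})-Z_{n}(f_{2})|>2\eta\Big)=0. \label{aec}
\end{equation}
Then $Z_{n}$ converges weakly in $\ell^{\infty}(\mathcal{F})$ to a tight version of $Z$ with bounded and uniformly $d$-continuous paths. (See Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 of the same book.)
\end{enumerate}

\noindent For $T\subset\mathbb{R}^{n}$ and $e\in\{-1,1\}^{n}$, consider the H\"{o}lder constant
\begin{equation*}
\Lambda(e,T)\triangleq\sup_{s,t\in T,\ s\neq t}\frac{|\langle e,s-t\rangle|}{|s-t|^{1/2}}.
\end{equation*}
Empty suprema and maxima are $0$. The next proof compresses chaining into one approximation step, by the familiar device of absorbing the error into the quantity being estimated.

\begin{lemma}
\label{holder}Suppose that $T\subset\mathbb{R}^{n}$ has diameter at most $R$ and, for every $k\geq1$, a $2^{-k}R$-net $T_{k}$ with at most $2^{wk}$ points. Then $E\,\Lambda(\varepsilon,T)^{4}\leq C_{w}R^{2}$, where $C_{w}$ depends only on $w$.
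\end{lemma}

\begin{proof}
The case $R=0$ is trivial, and by scaling we may take $R=1$. Then $\Lambda\triangleq\Lambda(\varepsilon,T)\leq\sqrt{n}$ is finite. Put
\begin{equation*}
S\triangleq\sup_{k\geq1}\ \max_{s,t\in T_{k},\ s\neq t}2^{-k/2}\frac{|\langle\varepsilon,s-t\rangle|}{|s-t|}.
\end{equation*}
With $p=4w+4$, fact (B) gives $E(S^{p})\leq c_{p}\sum_{k\geq1}2^{2wk-pk/2}\leq c_{p}$.

Let $s,t\in T$ be at distance $r>0$. Choose $k$ with $r/32<2^{-k}\leq r/16$, and choose $s',t'\in T_{k}$ within $2^{-k}$ of $s$ and $t$ respectively. Since $|s'-t'|\leq2r$,
\begin{equation*}
|\langle\varepsilon,s-t\rangle|\leq|\langle\varepsilon,s'-t'\rangle|+2\Lambda\sqrt{r/16}
\leq2r\,2^{k/2}S+\tfrac{1}{2}\Lambda\sqrt{r}
\leq\left(12S+\tfrac{1}{2}\Lambda\right)\sqrt{r}.
\end{equation*}
Hence $\Lambda\leq12S+\Lambda/2$. Thus $\Lambda\leq24S$ and $E(\Lambda^{4})\leq24^{4}c_{p}^{4/p}$.
\end{proof}

\bigskip

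\noindent We now prove (\ref{idea}) for the class
\begin{equation*}
\D\triangleq\left\{(f_{1}-f_{2})^{+}:f_{1},f_{2}\in\F\cup\{0\}\right\}.
\end{equation*}
It contains $0$, and its elements lie between $0$ and $2G$.

\begin{proposition}
\label{key}Suppose that the conclusion of (A) holds, with exponent $V$, for $\mathcal{H}$ with envelope $1$ and for $\mathcal{G}$ with envelope $G\in L_{2}(\nu)$. Then there are random variables $L_{n}\geq0$ with $E(L_{n})\leq C\nu(G^{2})$, where $C$ depends only on $V$, such that almost surely
\begin{equation}
Z_{n}(\varphi)^{4}\leq L_{n}\cdot(\Pn+\mu_{n})(\varphi^{2})\qquad\text{for all }\varphi\in\D. \label{main}
\end{equation}
\end{proposition}

\begin{proof}
Let $(X_{i}')$ be an independent copy of $(X_{i})$, let $\Pn'$ be its sequential empirical measure, and let $E'$ denote integration over the copy. Put $Q\triangleq\Pn+\Pn'$ and
\begin{equation*}
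t(\varphi)\triangleq n^{-1/2}\big(\varphi(i/n,X_{i})-\varphi(i/n,X_{i}')\big)_{1\leq i\leq n},\qquad T\triangleq t(\D).
\end{equation*}
The map $t$ is linear and $|t(\varphi)|^{2}\leq2Q(\varphi^{2})$. Let $e_{0}=(1,\ldots,1)$ and $\Lambda_{0}\triangleq\Lambda(e_{0},T)$. Since $0\in T$,
\begin{equation*}
|Z_{n}(\varphi)|=|E'\langle e_{0},t(\varphi)\rangle|\leq E'\big(\Lambda_{0}|t(\varphi)|^{1/2}\big)
\leq\big(E'\Lambda_{0}^{4}\big)^{1/4}\big(E'|t(\varphi)|^{2}\big)^{1/4}
\end{equation*}
by H\"{o}lder's inequality. As $E'Q(\varphi^{2})=(\Pn+\mu_{n})(\varphi^{2})$, this proves (\ref{main}) with $L_{n}\triangleq2E'\Lambda_{0}^{4}$.

To bound $E(L_{n})$, we first fix both samples and find nets of $T$. We have
\begin{equation*}
\Vert hg-h'g'\Vert_{Q}\leq\Vert(h-h')G\Vert_{Q}+\Vert g-g'\Vert_{Q}.
\end{equation*}
Apply (A) to $\mathcal{H}$ with the first marginal of $G^{2}\,dQ$, whose mass is $\Vert G\Vert_{Q}^{2}$, and to $\mathcal{G}$ with the second marginal of $Q$. This gives a $2^{1-k}\Vert G\Vert_{Q}$-net of $\F\cup\{0\}$ with at most $2^{2Vk}+1$ elements. Since $y\mapsto y^{+}$ is $1$-Lipschitz, $\D$ has a $2^{2-k}\Vert G\Vert_{Q}$-net with at most $(2^{2Vk}+1)^{2}\leq2^{(4V+2)k}$ elements. The diameter of $\D$ is at most $2\Vert G\Vert_{Q}$, and $t$ is $\sqrt{2}$-Lipschitz. So Lemma \ref{holder} applies to $T$ with $w=4V+2$ and $R=6\Vert G\Vert_{Q}$.

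Exchanging $X_{i}$ and $X_{i}'$ preserves the law of the samples and changes the sign of the $i$-th coordinate of every $t(\varphi)$. Hence $\Lambda(e,T)$ has the same law for all $e\in\{-1,1\}^{n}$. Averaging over $e$ and applying the lemma conditionally on the samples, we get
\begin{equation*}
E(L_{n})=2E\,\Lambda(\varepsilon,T)^{4}\leq2C_{w}E(R^{2})=144\,C_{w}\,\nu(G^{2}),
\end{equation*}
as required.
\end{proof}

\subsection{Proof of Theorem \protect\ref{lln}}

Suppose first that $G\leq M$ for a constant $M$. Each $f\in\F$ is the difference of $f^{+}$ and $(-f)^{+}$, which belong to $\D$ and are bounded by $M$. By (\ref{main}),
\begin{equation*}
D_{n}^{4}\leq32M^{2}L_{n}/n^{2}.
\end{equation*}
Thus $\sum_{n}E(D_{n}^{4})<+\infty$, and $D_{n}\rightarrow0$ almost surely. Since $D_{n}\leq2M$, convergence holds in every $L_{p}$ with $p<+\infty$ as well.

In general, the class $\{g\ind_{\{G\leq M\}}:g\in\mathcal{G}\}$ satisfies the conclusion of (A) with envelope $G\ind_{\{G\leq M\}}$: apply (A) to $\mathcal{G}$ and the measure $\ind_{\{G\leq M\}}dQ$. The bounded case therefore applies to the corresponding supremum $D_{n}^{M}$, and
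\begin{equation*}
D_{n}\leq D_{n}^{M}+(\Pn+\mu_{n})(G\ind_{\{G>M\}}).
\end{equation*}
The last term has mean $2\nu(G\ind_{\{G>M\}})$, and converges to it almost surely by the strong law. Letting $n\rightarrow+\infty$, and then $M\rightarrow+\infty$ through the integers, gives convergence almost surely and in $L_{1}$. The last assertion of the theorem follows from
\begin{equation*}
|\mu_{n}(hg)-(\lambda\otimes\nu)(hg)|\leq\nu(G)\,|\lambda_{n}(h)-\lambda(h)|.\quad\rule{0.5em}{0.5em}
\end{equation*}

\subsection{Proof of Theorem \protect\ref{clt}}

We check the hypotheses of (C). The paths of $Z_{n}$ are bounded by $\sqrt{n}(\Pn+\mu_{n})(G)$. Fact (A), applied to $\mathcal{H}$ with $\lambda$ and to $\mathcal{G}$ with $\nu$, shows that $(\F,d)$ is totally bounded.

\bigskip

\noindent\textit{Finite dimensional laws.} A finite linear combination $\sum_{j}a_{j}Z_{n}(f_{j})$ equals $n^{-1/2}\sum_{i}\xi_{ni}$, where the variables
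\begin{equation*}
\xi_{ni}\triangleq\sum_{j}a_{j}h_{j}(i/n)\big(g_{j}(X_{i})-\nu(g_{j})\big),\qquad1\leq i\leq n,
\end{equation*}
are independent and centered. Lindeberg's condition holds because $|\xi_{ni}|\leq K(X_{i})$ for the fixed function $K=(G+\nu(G))\sum_{j}|a_{j}|\in L_{2}(\nu)$. The covariances of $Z_{n}$ are given by (\ref{cov}) with $\lambda_{n}$ in place of $\lambda$. They converge to those of $Z$, since each $h_{j}h_{l}$ is bounded and almost everywhere continuous, hence Riemann integrable. Lindeberg's theorem (or Chebyshev's inequality, if the limiting variance is $0$) and the Cram\'{e}r-Wold device give the required convergence.

\bigskip

\noindent\textit{Equicontinuity.} Fix $M,\delta,\eta>0$. Every $\varphi\in\D$ satisfies
\begin{equation*}
\varphi^{2}\leq2M\varphi+4G^{2}\ind_{\{G>M\}}\qquad\text{and}\qquad\Pn(\varphi)=\mu_{n}(\varphi)+Z_{n}(\varphi)/\sqrt{n}.
\end{equation*}
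With $Y_{n}\triangleq4(\Pn+\mu_{n})(G^{2}\ind_{\{G>M\}})$, inequality (\ref{main}) therefore gives
\begin{equation*}
Z_{n}(\varphi)^{4}\leq L_{n}\left(4M\mu_{n}(\varphi)+2M|Z_{n}(\varphi)|/\sqrt{n}+Y_{n}\right).
\end{equation*}
Let $A_{n}$ be the event that some $\varphi\in\D$ has $\mu_{n}(\varphi)\leq\delta$ and $|Z_{n}(\varphi)|>\eta$. For such a $\varphi$, multiply the last inequality by $\eta/|Z_{n}(\varphi)|<1$. It follows that, almost surely on $A_{n}$,
\begin{equation*}
\eta^{4}\leq L_{n}\left(4M\delta+2M\eta/\sqrt{n}+Y_{n}\right),
\end{equation*}
an inequality in which $\varphi$ no longer appears. Take square roots, then use the inequalities of Markov and Cauchy-Schwarz:
\begin{equation}
P^{\ast}(A_{n})\leq\frac{\sqrt{C\nu(G^{2})}}{\eta^{2}}\left(4M\delta+\frac{2M\eta}{\sqrt{n}}+8\nu(G^{2}\ind_{\{G>M\}})\right)^{1/2}. \label{small}
\end{equation}

Given $\alpha>0$, take $\delta=(2\nu(G)+1)\alpha$. By (\ref{osc}), $\Delta_{n}\leq3\alpha^{2}$ for all large $n$. For those $n$, every pair with $d(f_{1},f_{2})\leq\alpha$ satisfies
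\begin{equation*}
\mu_{n}(|f_{1}-f_{2}|)\leq\nu(G)\,\lambda_{n}(|h_{1}-h_{2}|)+\nu(|g_{1}-g_{2}|)\leq\nu(G)\sqrt{\alpha^{2}+\Delta_{n}}+\alpha\leq\delta.
\end{equation*}
Moreover,
\begin{equation*}
Z_{n}(f_{1})-Z_{n}(f_{2})=Z_{n}\big((f_{1}-f_{2})^{+}\big)-Z_{n}\big((f_{2}-f_{1})^{+}\big),
\end{equation*}
so the event in (\ref{aec}) is contained in $A_{n}$. In (\ref{small}), let $n\rightarrow+\infty$, then $\alpha\downarrow0$, then $M\rightarrow+\infty$. This proves (\ref{aec}), and (C) completes the proof.\ \rule{0.5em}{0.5em}

\end{document}
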